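# Higher-Order Aggregation of Network Flow Models: From Linear to Logarithmic Accumulation of Rounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the nodes of a pseudo-polynomial flow model are merged into cells of length $\Delta$, an aggregated solution may become feasible only after some arcs are moved by a distance of order $m\Delta$, where $m$ is the number of arcs on a path. This paper asks whether this accumulation is the unavoidable price of having few conservation constraints. For the circulation models with side constraints of Clautiaux et al., it is not.

We keep in each cell the moments of order $0,\dots,p$ of the conservation constraints. For $p\ge1$, every integer solution of this relaxation can be arranged into the same number of paths after each arc is translated by $O(\Delta L(1+m/L)^{1/(p+1)})$. Here $L$ is logarithmic in the numbers of paths, cells and arcs used. For $p\ge\log_2(m+1)$ the bound is $O(\Delta L)$, and for every $p$ it is tight up to a factor $O(p)$. The result is an existence theorem. The saving concerns the constraints and, for $p=1$, also the integer variables.

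*Keywords:* integer programming, arc-flow models, aggregation, surrogate relaxation, time discretization, permanents

## 1. Introduction

Many routing, scheduling and cutting problems can be written as integer flows in a network with one node per instant or position. Clautiaux, Hanafi, Macedo, Voge and Alves [7] solve such models by merging consecutive nodes. Their conservative aggregation replaces the conservation constraints of each group of nodes by their sum. It is thus a surrogate relaxation [10] with multipliers 0 and 1.

In the aggregated model, an arc may start slightly before its predecessor ends, and these overlaps add up along a path. Earlier work measures the damage or removes it by adding nodes. The bounds of [16, 7] multiply the number of paths by a clique number. Dynamic discretization discovery [4] refines the scale where errors are observed, and recent papers study how to choose the refinement [12, 17]. The cost of a coarse scale is examined in [5]. For fractional flows over time, the condensed networks of [9] control the error by dividing the time step by a bound on the number of arcs in a path.

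We ask a different question about the aggregation of [7]: *must its rounding errors accumulate at all, if each group of nodes may keep a few constraints instead of one?*

We use polynomial multipliers of degree at most $p$ in each group. Order 0 is the aggregation of [7]. Order 1 also limits the average occupation of each cell, as do energetic reasoning [1] and time-bucket relaxations [15]. The multipliers are at most $\Delta^p$, whereas the exact merging of integer equations [6] uses multipliers exponential in the number of equations.

Our main result gives the worst-case distance by which arcs have to be moved. It is of order at least $m\Delta$ for $p=0$, at most $O(\Delta(L+\sqrt{mL}))$ for $p=1$, and at most $O(\Delta L)$ once $p\ge\log_2(m+1)$. No path is added and no arc is dropped, even when arcs are much shorter than a cell. We are not aware of an earlier guarantee for such integer models that is sublinear in $m$ and keeps the number of paths.

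The proof translates the arcs at random. In each cell, it reconnects the incoming and outgoing arcs so that the translations of the current arcs remain independent. This step relies on Barvinok's zero-free region for the permanent [2]. The idea that unordered random samples are governed by a few moments appears in [8, 14], and permanents are used to compare unordered and independent samples in [11]. Those papers bound distances between distributions, whereas we need an exact monotone coupling.

Section 2 recalls the model, and Section 3 introduces the aggregation of order $p$. Section 4 proves the upper and lower bounds. Section 5 gives their consequences for routing and cutting, and Section 6 concludes.

## 2. Minimum cost circulation models

We follow the notation of [7]. The network $G$ has nodes $0,\dots,W$ and three kinds of arcs:

- *regular* arcs $a$, with tail $s(a)$ and head $t(a)>s(a)$;
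- *dummy* arcs $(v,v+1)$ for all $v<W$, which cost nothing and cover nothing;
- a return arc $a^*$ from $W$ to $0$.

Arc $a$ has cost $c(a)$, and $\mathcal A(i)$ is the set of arcs covering element $i\in\mathcal I$. Let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the total flows leaving and entering $v$. The model, whose value is denoted by $\mathrm{val}(G)$, is

$$\min\ \sum_{a}c(a)x_a \tag{1}$$
$$\ell_i\le\sum_{a\in\mathcal A(i)}x_a\le u_i\qquad\forall i\in\mathcal I, \tag{2}$$
$$\mathrm{out}(v)-\mathrm{in}(v)=0\qquad\forall v, \tag{3}$$
$$x_a\in\mathbb N\qquad\forall a. \tag{4}$$

We write $z=x_{a^*}$ for the number of paths, and view $x$ as a collection containing $x_a$ copies of each arc $a$.

**Definition 1** (tolerance)**.** *An integer vector $x\ge0$ is* realizable with tolerance $\tau$ *if each copy of a regular arc can be translated by an integer of absolute value at most $\tau$ so that the translated copies can be partitioned into $z$ sequences, in each of which every arc starts at or after the head of the previous one.*

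Tolerance 0 means that dummy arcs can complete the regular arcs of $x$ into a circulation of value $z$.

## 3. Aggregation of order $p$

### 3.1. Aggregation

A scale $\mathcal S=\{0=S_0<\dots<S_k=W\}$ divides the nodes into *cells* $C_r=\{S_r,\dots,S_{r+1}-1\}$ for $r<k$, and $C_k=\{W\}$. Let $\Delta=\max_r(S_{r+1}-S_r)$. An arc with both ends in the same cell is a *loop*.

**Definition 2** (model of order $p$)**.** *The model of order $p$, of value $\mathrm{val}_p(G,\mathcal S)$, is obtained by replacing (3) with*

$$\sum_{v\in C_r}(v-S_r)^j\big(\mathrm{out}(v)-\mathrm{in}(v)\big)=0\qquad r=0,\dots,k,\quad j=0,\dots,p, \tag{5}$$

*where $0^0=1$.*

This is a relaxation of (1)–(4). For $p=0$ it is the conservative aggregation $(\rho^-,\rho^-)$ of [7], which contracts each cell to a node.

Let $m$ be the largest number of regular arcs, loops excluded, on a path from $0$ to $W$ in the contracted network. Note that $m\le k$. For a solution $x$ with $z\ge1$, we set

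$$N=zk+\sum_{a\text{ regular}}x_a,\qquad L=\log_2(2N).$$

Errors do accumulate at order 0. Take the regular scale of step $\Delta$ with $W=(m+1)\Delta$, and the arcs from $(i-1)\Delta$ to $(i+1)\Delta-1$ for $i=1,\dots,m$. They lie on one path of the contracted network. Their total length exceeds their span by $(m-1)(\Delta-1)$, so the tolerance is at least $(m-1)(\Delta-1)/2$.

### 3.2. Power sums in a cell

For a vector $y$, let $P_j(y)=\sum_a y_a^j$. The next lemma collects what we need from (5). In its statement and proof, positions are measured from $S_r$ in units of $\Delta$.

**Lemma 1.** *Let $x$ be a solution of order $p\ge1$, let $r<k$ and $\gamma\ge1$, and put $\eta=\gamma^{-p}$. Let $\alpha$ list the tails of the arc copies that leave $C_r$. Let $\beta$ list the heads of those that enter $C_r$, each decreased by $\eta$ if the arc is regular.*

*Then $\alpha$ and $\beta$ have the same length, and their entries lie in $[-1,1]$. The number $w=P_1(\alpha)-P_1(\beta)$ is at least the total length of the loops of $x$ in $C_r$, and*

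$$|P_j(\alpha)-P_j(\beta)|\le(6\gamma)^{j-1}w\qquad\forall j\ge1.$$

*Proof.* The lengths agree by (5) with $j=0$. Let $\beta^0$ list the heads before the decrease, and put $\delta_j=P_j(\alpha)-P_j(\beta^0)$. For $1\le j\le p$, constraint (5) says that $\delta_j$ is the sum of $t(a)^j-s(a)^j$ over the copies of loops. Hence $\delta_1$ is their total length, and $0\le\delta_j\le j\delta_1$.

Let $n$ be the number of regular entering copies. Entering dummy arcs and copies of $a^*$ have head 0. Therefore, for $\xi\in[0,1]$,

$$I(\xi):=|\{a:\alpha_a>\xi\}|-|\{a:\beta^0_a>\xi\}|\ge-n.$$

Since $\delta_j=\int_0^1j\xi^{j-1}I(\xi)\,d\xi$, we have $|\delta_j|\le j\int_0^1|I|\le j(\delta_1+2n)$ for every $j\ge1$.

Decreasing the heads changes $P_j$ by at most $jn\eta$, and $w=\delta_1+n\eta$. Thus $|P_j(\alpha)-P_j(\beta)|$ is at most $jw$ for $j\le p$, and at most $j(w+2n)\le3j\gamma^pw$ for $j>p$. We conclude with $3j\le6^{j-1}$ for $j\ge2$. □

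## 4. Recovering paths from an aggregated solution

### 4.1. Power sums and permanents

By Newton's identities, every $\omega\in\mathbb C^n$ equals $(P_1(y),\dots,P_n(y))$ for some $y\in\mathbb C^n$, unique up to order. We call the $y_a$ the *points* of $\omega$.

**Lemma 2.** *If $B>0$ and $|\omega_j|\le nB^j$ for all $j$, then the points of $\omega$ have modulus less than $5B$.*

*Proof.* By scaling, we may assume $B=1$. The polynomial $\prod_a(1-y_a\xi)$ is the Taylor polynomial of degree $n$ of $E(\xi)=\exp(-\sum_{j\le n}\omega_j\xi^j/j)$. For $|\xi|\le1/5$, we have $|E(\xi)|\ge(4/5)^n$.

The coefficients of $E$ are bounded in modulus by those of $(1-\xi)^{-n}$, which are $\binom{n+j-1}{j}\le2^{n+j-1}$. The Taylor remainder is therefore at most

$$\sum_{j>n}2^{n+j-1}5^{-j}=\tfrac13(4/5)^n.$$

So the polynomial has no zero with $|\xi|\le1/5$. □

We use the following theorem of Barvinok [2]: *if all entries of a complex square matrix are within distance $0.195$ of $1$, then its permanent is nonzero.*

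Given $R\ge1$, put $\sigma=160R$ and consider the probability density

$$\varphi(v)=\frac1{\pi\sigma\cosh(v/\sigma)}.$$

For $v\in\mathbb R^n$, and $\omega$ with points $y$, define

$$F_n(v;\omega)=\frac1{n!}\operatorname{per}\big[\varphi(v_i-y_a)\big]_{i,a}.$$

For real $y$, this is the density of the vector obtained by adding independent noises of density $\varphi$ to the $y_a$ and listing the results in uniformly random order.

**Lemma 3.** *The function $F_n(v;\cdot)$ is holomorphic on the polydisc $\mathcal D=\{\omega:|\omega_j|\le n(4R)^j\ \forall j\}$. If $\omega$ is real with $|\omega_j|\le2n$ for all $j$, then $F_n(v;\omega)>0$. Moreover, for such $\omega$ and every complex $\xi$ with $|\xi|\le R$,*

$$|\varphi(v_i-\xi)|\le1.2\,\varphi(v_i),\qquad\big|F_n\big(v;\omega-(\xi,\xi^2,\dots,\xi^n)\big)\big|\le1.2^3F_n(v;\omega).$$

*Proof.* On $\mathcal D$, Lemma 2 gives $|y_a|<20R=\sigma/8$. For a complex number $y$ with $|y|\le\sigma/8$, the ratio

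$$\frac{\varphi(v_i)}{\varphi(v_i-y)}=\cosh(y/\sigma)-\tanh(v_i/\sigma)\sinh(y/\sigma)$$

is within $e^{1/8}-1<0.14$ of 1. Its inverse is thus within $0.17$ of 1, which gives the first inequality.

A symmetric holomorphic function of $y$ on the polydisc $|y_a|<\sigma$ is a locally uniform limit of symmetric polynomials, and these are polynomials in $\omega$. Hence $F_n$ is holomorphic in $\omega$. The same argument with $v$ near the real axis shows that it is smooth in $(v,\omega)$.

Let $Q=F_n(v;\cdot)/\prod_i\varphi(v_i)$. On $\mathcal D$ we have $|Q|\le1.2^n$, and $Q\ne0$ by Barvinok's theorem. The points of a real vector are closed under conjugation, so $Q$ is real on real vectors. Since $Q(0)=1$, it is positive there.

Consequently, $h=n\ln1.2-\ln|Q|$ is nonnegative on $\mathcal D$ and harmonic along complex lines. The vectors $\zeta\omega$ with $|\zeta|\le2$ lie in $\mathcal D$, so Harnack's inequality gives $h(\omega)\le3h(0)=3n\ln1.2$. The vectors $\omega-\zeta(\xi,\dots,\xi^n)$ with $|\zeta|\le2n$ also lie in $\mathcal D$. A second application of Harnack's inequality gives

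$$h(\omega)-h\big(\omega-(\xi,\dots,\xi^n)\big)\le\frac{2}{2n+1}h(\omega)\le3\ln1.2,$$

which is the second inequality. □

### 4.2. Crossing one cell

**Proposition 1.** *Let $b\ge1$, $\alpha,\beta\in[-1,1]^q$ and $w=P_1(\alpha)-P_1(\beta)$. Assume that*

$$|P_j(\alpha)-P_j(\beta)|\le b^{j-1}w\qquad j=1,\dots,q,$$

*and take $R=160b$. There is a joint distribution of two vectors $\varepsilon,\varepsilon'\in\mathbb R^q$ and a permutation $a\mapsto a'$ such that:*

1. *each of $\varepsilon$ and $\varepsilon'$ has independent coordinates of density $\varphi$;*
2. *almost surely, the gaps $g_a=(\alpha_{a'}+\varepsilon'_{a'})-(\beta_a+\varepsilon_a)$ are nonnegative and sum to $w$.*

*Proof.* If $q=1$, take $\varepsilon'=\varepsilon$. If $w=0$, then $\alpha$ is a permutation of $\beta$ and the claim is immediate. We now assume $q\ge2$ and $w>0$.

For $j\le q$, put $\omega_j(\theta)=(1-\theta)P_j(\beta)+\theta P_j(\alpha)$. Let $y_a(\theta)$ be the points of $\omega(\theta)$, and let $\Pi(\xi,\theta)=\prod_a(\xi-y_a(\theta))$, which is a polynomial in both variables. For $\theta\in[0,1]$ the points may be complex, but their moduli are less than 5 by Lemma 2. Moreover, $F(v,\theta):=F_q(v;\omega(\theta))$ is positive by Lemma 3. We will transport $F(\cdot,0)$ to $F(\cdot,1)$ by moving every coordinate forward.

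*Step 1: a flux.* Let $v_{-i}$ be $v$ without its $i$-th coordinate, and define

$$\kappa_i(\xi)=\frac1q\,\varphi(v_i-\xi)\,F_{q-1}\big(v_{-i};(\omega_j(\theta)-\xi^j)_{j<q}\big).$$

Then $\kappa_i(y_a)$ is the part of $F$ contributed by the permutations that match $i$ with $a$. Expanding the permanent along column $a$ gives

$$\sum_i\kappa_i(y_a)=F,\qquad\frac{\partial F}{\partial y_a}=-\sum_i\frac{\partial\kappa_i(y_a)}{\partial v_i}.$$

Consider the smooth functions

$$J_i(v,\theta)=-\frac1{2\pi\mathrm i}\oint_{|\xi|=6}\kappa_i(\xi)\,\frac{\partial_\theta\Pi}{\Pi}\,d\xi.$$

Outside a finite set of values of $\theta$, the points can be chosen locally analytic in $\theta$. The residue theorem then gives $J_i=\sum_a\dot y_a\kappa_i(y_a)$. Since $\sum_a\dot y_a=w$, we obtain

$$\frac{\partial F}{\partial\theta}+\sum_i\frac{\partial J_i}{\partial v_i}=0,\qquad\sum_iJ_i=wF. \tag{6}$$

By continuity, (6) holds for all $\theta\in[0,1]$.

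*Step 2: the flux is nonnegative.* Write $\kappa_i(\xi)=\sum_{j\ge0}c_j\xi^j$. As $q\le2(q-1)$, Lemma 3 applies with $n=q-1$. It shows that $c_0>0$ and that $|\kappa_i(\xi)|\le1.2^4c_0\le3c_0$ for $|\xi|\le R$. The coefficients are real, and Cauchy's estimate gives $|c_j|\le3c_0R^{-j}$.

For every $j\ge1$, $P_j(y(\theta))$ is a real polynomial in $\theta$. Denote its derivative by $\dot P_j$. Consider a complex $\theta'$ within distance $qb/w$ of $\theta\in[0,1]$. For $l\le q$, it satisfies $|\omega_l(\theta')|\le q+qb^l\le q(2b)^l$. Lemma 2 then gives $|P_j(y(\theta'))|\le q(10b)^j$ for all $j$, and Cauchy's estimate yields

$$|\dot P_j|\le10^jb^{j-1}w.$$

On the contour, $-\partial_\theta\Pi/\Pi=\sum_{j\ge1}\dot P_j\xi^{-j}/j$. Hence $J_i=\sum_{j\ge1}c_{j-1}\dot P_j/j$ is real, and its first term is $c_0w$. Since $10b/R=1/16$,

$$|J_i-c_0w|\le15c_0w\sum_{j\ge2}16^{1-j}=c_0w.$$

Thus $J_i\ge0$.

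*Step 3: the coupling.* The vector field $J/F$ is smooth, and its coordinates are nonnegative with sum $w$. Being bounded, it generates a flow on all of $[0,1]$. By (6) and Liouville's formula, this flow carries the density $F(\cdot,0)$ to $F(\cdot,1)$.

Draw $\varepsilon$, list $\beta+\varepsilon$ in uniformly random order, and apply the flow. No coordinate decreases, and their sum increases by exactly $w$. The result has the law of $\alpha+\varepsilon'$ listed in uniformly random order. Draw $\varepsilon'$ and this second order from their conditional law given the result. The two orders define $a\mapsto a'$. □

### 4.3. Placing the loops

Regular loops will be inserted into the gaps. The following rounding argument is of a standard kind, going back to [13, 3].

**Lemma 4.** *Consider an ordered list of items of length at most 1, fractionally assigned to paths with at most $M\ge1$ nonzero fractions. Each item can be assigned entirely to a path holding a nonzero fraction of it so that, for every path and every prefix of the list, the total length received changes by at most $3(1+\log_2M)$.*

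*Proof.* Suppose that $f$ fractions lie strictly between 0 and 1, and fix all others. On each path, group these fractions into consecutive blocks of four, leaving at most three ungrouped. Take a vertex of the polytope in which the fractions lie in $[0,1]$, every item is fully assigned, and every block keeps its total assigned length.

Let $f'$ fractions be non-integral at this vertex. Their columns in the equations are linearly independent, and an item with one such fraction has at least two. Hence $f'\le f'/2+f/4$, that is, $f'\le f/2$. A prefix consists of complete blocks and at most three other unfixed fractions, so its length changes by at most 3. After at most $1+\log_2M$ repetitions, the assignment is integral. □

### 4.4. The tolerance of order $p$

**Theorem 1.** *There is an absolute constant $C$ such that, for every network of Section 2, every scale and every $p\ge1$, each integer solution of the model of order $p$ with $z\ge1$ is realizable with tolerance*

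$$C\,\Delta\,L\,(1+m/L)^{1/(p+1)}. \tag{7}$$

*In particular, tolerance $2C\Delta L$ suffices if also $p\ge\log_2(m+1)$.*

*Proof.* Take $\Delta$ as the unit of length. Put $\gamma=(1+m/L)^{1/(p+1)}$, $\eta=\gamma^{-p}$ and $b=6\gamma$. Then $m\eta\le\gamma L$, and the density of Proposition 1 has $\sigma=O(\gamma)$.

*Building the paths.* We build $z$ chains of non-loop arc copies, dummy arcs included, and give each copy a noise. The chains start with the $z$ copies of $a^*$, which receive independent noises of density $\varphi$. We process $C_0,\dots,C_{k-1}$ in order, maintaining the invariant that the last arcs of the $z$ chains have independent noises of density $\varphi$.

When $C_r$ is processed, the copies entering it are among these last arcs. By Lemma 1, Proposition 1 applies, with their noises as $\varepsilon$. Draw $\varepsilon'$ and the permutation from their conditional law given $\varepsilon$, using fresh randomness. Append the leaving copy $a'$, with noise $\varepsilon'_{a'}$, to the chain of the entering copy $a$. We call this a *junction*. Since $\varepsilon$ is independent of the last noises of the other chains, so is $\varepsilon'$, and the invariant is preserved.

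At the end, every non-loop copy belongs to exactly one chain. At most $z(k+1)\le2zk$ noises have been drawn, and each exceeds $A$ in absolute value with probability at most $(4/\pi)e^{-A/\sigma}$. For $A=\sigma\ln(4zk)=O(\gamma L)$, these probabilities sum to at most $2/\pi<1$. We fix an outcome in which all noises lie in $[-A,A]$ and all gaps are as in Proposition 1.

*Inserting the loops.* Share each regular loop among the junctions of its cell in the proportions $g_a/w$. By Lemma 1, a junction with gap $g$ receives a length $f\le g$. List the loops by increasing cell and apply Lemma 4 with $M=zN$. Each chain has at most one junction per cell, so every loop is now assigned to one junction of its own cell.

Consider one chain. For its $i$-th junction, let $g_i$ be the gap, and let $f_i$ and $\hat f_i$ be the lengths received before and after rounding. Put $\eta_i=\eta$ if the preceding arc is regular, and $\eta_i=0$ otherwise. Define $D_0=0$ and

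$$D_i=\sum_{l\le i}(\eta_l+\hat f_l-f_l).$$

Then $|D_i|\le m\eta+3(1+\log_2(zN))=O(\gamma L)$. Translate the initial copy of $a^*$ by its noise, and the arc following junction $i$ by its noise plus $D_i$. The free space at junction $i$ becomes

$$(g_i-\eta_i)+(D_i-D_{i-1})=g_i-f_i+\hat f_i\ge\hat f_i.$$

The loops assigned to this junction therefore fit one after another. Both ends of the free space are within $O(\gamma L)$ of their cell, so these loops also move by $O(\gamma L)$.

Finally, delete the dummy arcs and the copies of $a^*$, return to the original unit, and round all translations down to integers. As the endpoints were integers, this creates no overlap. □

### 4.5. Tightness

**Theorem 2.** *For all integers $p,B\ge1$ and $H\ge p\log_2(4B)$, there are a network, a regular scale of step $\Delta=p+2$, and a solution of order $p$ with*

$$m\le H(4B)^{p+1},\qquad L=O(H),$$

*that is not realizable with tolerance less than $BH/2$. On these instances the bound (7) is $O(pBH)$, so it is tight up to a factor $O(p)$.*

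*Proof.* We describe a process on tokens and then turn its history into a network.

*The process.* Tokens lie on levels $0,1,2,\dots$. A *move with top* $h\ge p+1$ acts, for $i=0,\dots,p+1$, on $\binom{p+1}{i}$ tokens of level $h-i$. It creates them if $i$ is even and destroys them if $i$ is odd. The total number of tokens does not change.

Put $D=BH$ and $T=2(4B)^p$. Let $\nu(i)=2^{\lfloor i/B\rfloor}$ for $i\ge0$, and $\nu(i)=0$ for $i<0$. Its $p$-fold prefix sum $\mu$ is nondecreasing and vanishes for $i<0$. Since $1-2^{-1/B}\ge1/(2B)$, for $i\ge0$ we have

$$\mu(i)=\sum_{l\ge0}\binom{l+p-1}{l}\nu(i-l)\le\frac{2^{i/B}}{(1-2^{-1/B})^{p}}\le2(2B)^p\nu(i).$$

Initially, each of the levels $0,\dots,p$ holds $DT^22^{H+p}$ tokens, and the others are empty. Let $z$ be the total number of tokens. There are stages $d=p,\dots,p+D-1$, each consisting of $T$ rounds. A round of stage $d$ performs $\mu(d+1-h)$ moves with top $h$, for every $h\ge p+1$.

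In one such round, a level $y\ge p+1$ gains

$$\sum_{i=0}^{p+1}(-1)^i\binom{p+1}{i}\mu(d+1-y-i)=\nu(d+1-y)-\nu(d-y)\ge0$$

tokens. By induction, it holds $T\nu(d-y)$ tokens at the start of stage $d$.

A round destroys at most $2^p\mu(d-y)\le T\nu(d-y)$ tokens of any level $y$. For $y\ge p+1$, this many are present when the round starts. For $y\le p$, the bound is at most $T2^{H+p}$, so the initial stock lasts for all $DT$ rounds. We may therefore require that each round destroys only tokens present at its start. After the last stage, level $p+D$ is occupied.

*The network.* Number the moves $g=1,\dots,M$ in the order of the rounds, and let $h_g$ be the top of move $g$. Put

$$\Lambda=8(p+D)\Delta,\qquad U_0=p,\qquad U_g=g\Lambda+h_g,\qquad U_{M+1}=W=(M+1)\Lambda.$$

A token of level $y$, created by move $g$ and destroyed by move $g'$, becomes a regular arc from $U_g-y$ to $U_{g'}-y$ with flow 1. Here $g=0$ for initial tokens and $g'=M+1$ for surviving ones. Dummy arcs join $0$ to the tails of the initial tokens, and join the heads of the surviving ones to $W$. We set $x_{a^*}=z$ and impose no side constraint.

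Conservation can fail only in the cells that start at $g\Lambda$ for $1\le g\le M$. There,

$$\mathrm{out}(g\Lambda+i)-\mathrm{in}(g\Lambda+i)=(-1)^i\binom{p+1}{i}.$$

A finite difference of order $p+1$ annihilates polynomials of degree at most $p$, so (5) holds.

A path of the contracted network uses at most one initial token and at most one token created in each round. Hence $m\le DT+1\le H(4B)^{p+1}$. Since $M\le zDT$, the number $N$ is polynomial in $z$, $D$ and $T$. The assumption on $H$ gives $L=O(H)$.

*The tolerance.* Suppose that translations $\tau_a$ with $|\tau_a|<D/2$ realize this solution. All translated endpoints associated with index $g$ are within $2(p+D)<\Lambda/2$ of $g\Lambda$. Thus each point $(g+\frac12)\Lambda$, for $0\le g\le M$, lies inside exactly $z$ arcs, one from each sequence. It follows that every sequence starts with an initial token, and that consecutive arcs meet at a common move.

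Let $a$ be followed by $a'$, with levels $y_a$ and $y_{a'}$. They do not overlap, so $\tau_{a'}-y_{a'}\ge\tau_a-y_a$. Now follow a sequence from its first token, of level at most $p$, to a token of level $p+D$. The translation increases by at least $D$, a contradiction.

Finally, (7) is at most $C\Delta(L+m^{1/(p+1)}L^{p/(p+1)})=O(pBH)$. □

Multiplying all positions by an integer extends this example to every $\Delta$ that is a multiple of $p+2$, with a proportionally larger tolerance.

## 5. Applications

### 5.1. Bounds on the optimal value

Let $G^{+\tau}$ be the network on nodes $-\tau,\dots,W+\tau$ whose regular arcs are all the translates by at most $\tau$ of those of $G$, with the same costs and covered elements.

**Corollary 1.** *Let $p\ge1$. Suppose that the model of order $p$ has an optimal solution with $z\ge1$, and let the integer $\tau$ be at least the bound (7) for this solution. Then*

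$$\mathrm{val}(G^{+\tau})\le\mathrm{val}_p(G,\mathcal S)\le\mathrm{val}(G).$$

*Proof.* Complete the sequences of Theorem 1 with dummy arcs. This gives a circulation in $G^{+\tau}$ with the same cost and the same sums in (2). The second inequality holds because (3) implies (5). □

Unlike the ratio bounds of [7], this statement needs no assumption on the signs of the costs or on $\ell$ and $u$. It pays with a tolerance instead.

Consider regular scales with about $K$ conservation constraints, where $2\le m<K\le W/2$. The worst-case tolerance is $\Omega(mW/K)$ at order 0. At order $\lceil\log_2(m+1)\rceil$, it is $O((W/K)\,L\log m)$.

### 5.2. Routing and cutting stock

In the multi-trip routing model of [7], an arc is a route with a starting time, and a path is the workday of a vehicle. The routes of any solution of order $p\ge1$ can be driven by the same number of vehicles, at the same cost. Their starting windows and the ends of the workday are violated by at most (7).

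In the cutting-stock model, a solution of order $p\ge1$ and value $z$ yields a packing into $z$ bins of size $W+2\tau$, with $\tau$ given by (7). This includes items shorter than a cell, which order 0 can turn into free loops.

### 5.3. Number of variables

For $p\ge2$, arcs with the same end cells generally have different columns, so they cannot be merged as in [7]. For $p=1$, merging remains possible.

Group the arcs that are translates of one another and have the same end cells, cost and covered elements. The model of order 1 depends only on the total flow $X$ of each group and on the flow-weighted sum $Y$ of its tails. Keep $X$ integer, and let $Y$ be continuous between $X$ times the smallest tail and $X$ times the largest one. This is still a relaxation.

Given one of its solutions, place the $X$ copies of each used group at tail $Y/X$. This position is within $\Delta$ of the tail of every arc of the group. The proof of Theorem 1 uses integral positions only in its last step. That step can instead round the translated tails down, because the arc lengths are integers. Thus one integer and one continuous variable per group, with two constraints per cell, guarantee tolerance $O(\Delta(L+\sqrt{mL}))$.

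## 6. Conclusions

The linear growth of rounding errors comes from keeping only the sum of the conservation constraints in each cell. With moments up to order $p\ge1$, integer solutions can be realized on the same number of paths with tolerance $O(\Delta L(1+m/L)^{1/(p+1)})$. For each fixed $p$, this is the right worst-case order. Raising $p$ is therefore an alternative to adding nodes when an aggregated model is refined.

The constant in Theorem 1 is large, we have not given a polynomial-time procedure for finding the translations, and we report no computational experiments. It also remains open whether the factor $O(p)$ between Theorems 1 and 2 can be removed.
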